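# An elementary proof of the refined error estimates for Sigma-Delta ($\Sigma\Delta$) quantization of finite frames

Claude

*Autonomous unpublished manuscript*

***Abstract*— Benedetto, Powell, and Yılmaz improved their basic $1/N$ error bound for first order $\Sigma\Delta$ quantization to $N^{-5/4}\log N$ for even frame size $N$, and showed that $1/N$ is the true order for odd $N$. These refined estimates concern smoothly varying, zero sum, normalized tight frames, zero initial state, and signals whose frame coefficients sample a fixed bandlimited function with nondegenerate critical points. We give a short, self-contained proof which needs no discrepancy theory, exponential sums, or Fourier analysis. Following an elementary method of Vinogradov, the state sequence is cut into blocks on which its values are almost equally spaced, and the blocks are counted. The argument replaces bandlimitedness by $C^2$ smoothness and, for fixed step size, improves the even case to $N^{-4/3}\log N$.**

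***Index Terms*— Sigma-Delta quantization, finite frames, rational approximation.**

## I. Introduction

A signal $x\in\mathbb R^d$ can be digitized by expanding it in a redundant frame of $N$ vectors and replacing each coefficient by a letter of a finite alphabet. The first order $\Sigma\Delta$ scheme rounds the coefficients one at a time and carries the rounding error $u_n$, called the state, over to the next coefficient. The accuracy of the resulting approximation $\widetilde x$ depends on the size of the states and on the cancellation among them.

### A. Basic and refined estimates

Benedetto, Powell, and Yılmaz [1] analyze this scheme at two levels. For a normalized tight frame $F$, ordering $p$, step size $\delta$, and a signal which does not overload the quantizer, boundedness of the states gives

$$\|x-\widetilde x\|\le \frac{\delta d}{2N}\bigl(\sigma(F,p)+2\bigr), \tag{1}$$

where $\sigma(F,p)$ is the frame variation. The proof is a single summation by parts. We repeat it because we need it, and we do not claim to simplify it.

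Our subject is the main technical theorem of that paper, [1, Theorem V.2], which measures cancellation. Suppose in addition that the frame coefficients are $h(n/N)$, where $h$ is bandlimited and $h'$ has only simple zeros in $[0,1]$. The theorem states that, for large $N$ and $1\le m\le N$,

$$|u_1+\dots+u_m|\le C_h\,\delta\left(\frac{m}{N^{1/4}}+N^{3/4}\log N\right). \tag{2}$$

For smoothly varying zero sum frames and $u_0=0$, this gives an error $O(\delta N^{-5/4}\log N)$ for even $N$, and an error of exact order $\delta/N$ for odd $N$ [1, Corollary V.3].

### B. Earlier work

The proof of (2) in [1] adapts the method of Güntürk [2], who obtained the exponent $4/3-\varepsilon$ for bandlimited signals on the line at points where the derivative is nonzero. It rests on five outside results: Koksma's inequality, the Erdős–Turán inequality, Güntürk's analytic interpolation of the state sequence, Bernstein's inequality, and van der Corput's estimate for exponential sums. The number theoretic side of the problem is also the subject of the thesis [3]. We know of no earlier proof of (2) that avoids exponential sums.

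We use instead an idea which I. M. Vinogradov introduced for counting lattice points under a curve, see [4, problems for Chapter III] and [5]. One approximates the slope by a fraction $a/\ell$ and sums the next $\ell$ fractional parts together. This idea, the substance of Lemma IV.3, and the counting of blocks by their fractions are his, and the exponent $2/3$ below is the classical one in lattice point problems.

Vinogradov's argument assumes that the curvature has a fixed order of magnitude, which fails here at the zeros of $h'$. Our contribution is to apply the method directly to the $\Sigma\Delta$ recursion, with a bound on the denominator $\ell$ that is inversely proportional to the distance from those zeros. This choice allows a single count to cover the whole interval.

### C. Overview of the paper and main results

Section II fixes notation and Section III recalls the proof of (1). In Section IV we prove that if $h\in C^2[0,1]$, $h'$ has only simple zeros, and the quantizer is not overloaded, then

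$$|u_1+\dots+u_m|\le C_h(1+\delta^2)N^{2/3}\log N$$

for all $\delta>0$, $N\ge2$, and $m\le N$. This contains (2), with a constant independent of $\delta$, and the even and odd error estimates follow. Apart from calculus, the only tool is Dirichlet's approximation lemma, whose pigeonhole proof is in Appendix I.

## II. Background

### A. Frames

A *normalized frame* for $\mathbb R^d$ is a spanning family $F=\{e_n\}_{n=1}^N$ of unit vectors. Its frame operator $Sx=\sum_n\langle x,e_n\rangle e_n$ is invertible, and

$$x=\sum_{n=1}^N x_nS^{-1}e_n,\qquad x_n=\langle x,e_n\rangle .$$

The frame is *tight* if $S=(N/d)I$, and *zero sum* if $\sum_n e_n=0$. Its *variation* with respect to a permutation $p$ is

$$\sigma(F,p)=\sum_{n=1}^{N-1}\|e_{p(n)}-e_{p(n+1)}\|.$$

### B. The $\Sigma\Delta$ scheme

Fix $K\in\mathbb N$ and $\delta>0$. The alphabet consists of the odd multiples of $\delta/2$ in $[-K\delta,K\delta]$. Let $Q(t)$ be a letter nearest to $t$. The rule for ties plays no role.

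**Definition II.1.** *For real inputs $x_1,\dots,x_N$, a permutation $p$, and an initial state $u_0$, the first order $\Sigma\Delta$ scheme is*

$$q_n=Q(u_{n-1}+x_{p(n)}),\qquad u_n=u_{n-1}+x_{p(n)}-q_n. \tag{3}$$

*When the inputs are the frame coefficients of $x$, we put $\widetilde x=\sum_n q_nS^{-1}e_{p(n)}$.*

As in [1], we assume throughout that the quantizer is not overloaded:

$$|u_0|\le\delta/2,\qquad |x_n|\le (K-1/2)\delta\quad(1\le n\le N). \tag{4}$$

For frame coefficients, the second condition holds whenever $\|x\|\le(K-1/2)\delta$. Every point of $[-K\delta,K\delta]$ is within $\delta/2$ of a letter, so induction gives

$$|u_n|\le\delta/2\qquad(0\le n\le N). \tag{5}$$

## III. Basic error estimates

**Theorem III.1** ([1, Theorem III.4]). *Let $F$ be a normalized frame for $\mathbb R^d$, let $\|x\|\le(K-1/2)\delta$, and let $|u_0|\le\delta/2$. Then*

$$\|x-\widetilde x\|\le\|S^{-1}\|_{op}\left(\frac\delta2\,\sigma(F,p)+|u_N|+|u_0|\right).$$

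*In particular, (1) holds if $F$ is tight.*

*Proof:* Since $x_{p(n)}-q_n=u_n-u_{n-1}$, summation by parts gives

$$S(x-\widetilde x)=\sum_{n=1}^{N-1}u_n(e_{p(n)}-e_{p(n+1)})+u_Ne_{p(N)}-u_0e_{p(1)}. \tag{6}$$

Apply $S^{-1}$ and use (5). ∎

## IV. Refined estimates and lower bounds

From now on $p$ is the identity, and $v_m=u_1+\dots+u_m$.

**Definition IV.1.** *Let $\mathcal M$ be the class of real functions $h\in C^2[0,1]$ such that $h'$ and $h''$ have no common zero.*

The real bandlimited functions allowed in [1, Definition V.1] belong to $\mathcal M$ after restriction to $[0,1]$. We write $A\lesssim B$ when $A\le CB$ with $C$ depending only on $h$.

**Theorem IV.2.** *Let $h\in\mathcal M$, $\delta>0$, and $N\ge2$. Run the scheme (3) on $x_n=h(n/N)$, and assume (4). Then*

$$|v_m|\le C_h(1+\delta^2)N^{2/3}\log N\qquad(1\le m\le N), \tag{7}$$

*where $C_h$ depends only on $h$. In particular, (2) holds for $N\ge(\delta+1/\delta)^{12}$.*

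### A. Cancellation in one block

A rotation by a reduced fraction $a/\ell$ visits $\ell$ equally spaced points of the circle. Their representatives in $[-1/2,1/2]$ almost cancel, and this survives a small perturbation.

**Lemma IV.3.** *Let $a$ and $\ell\ge1$ be coprime integers. Suppose that $y_0,\dots,y_\ell\in[-1/2,1/2]$ satisfy*

$$y_j-y_{j-1}\equiv \frac a\ell+\varepsilon_j \pmod 1,\qquad |\varepsilon_j|\le\varepsilon\qquad(1\le j\le\ell).$$

*Then $|y_1+\dots+y_\ell|\le 1/2+2\ell^2\varepsilon$.*

*Proof:* Put $z_j=y_j+1/2+\ell\varepsilon-(\varepsilon_1+\dots+\varepsilon_j)$. Then

$$0\le z_j\le y_j+\frac12+2\ell\varepsilon,\qquad z_j\equiv z_0+\frac{ja}{\ell}\pmod 1.$$

By coprimality, any two of the nonnegative numbers $z_1,\dots,z_\ell$ differ by at least $1/\ell$. Their sum is therefore at least $(0+1+\dots+(\ell-1))/\ell=(\ell-1)/2$. Hence $y_1+\dots+y_\ell\ge-1/2-2\ell^2\varepsilon$. The same argument applied to $-y_j$ gives the upper bound. ∎

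### B. Sums of the state variables

We first record what is needed about $h$. The set $Z$ of zeros of $h'$ is finite, since the zeros are simple. Let $w(t)=\operatorname{dist}(t,Z)$, with $w\equiv1$ if $Z$ is empty. The ratio $|h'|/w$ extends to a positive continuous function on $[0,1]$, with value $|h''(z)|$ at $z\in Z$. Thus $w\lesssim|h'|\lesssim w$.

Cut $[0,1]$ into closed *pieces* at the points of $Z$ and at the midpoints between consecutive ones. On each piece $h$ is monotone and $w$ is affine. Put $x_0=h(0)$ and $D_n=Nw(n/N)$, so that $0\le D_n\le N$ and $|D_j-D_n|\le|j-n|$. Integrating $h'$ gives

$$|x_j-x_n|\lesssim \frac{|j-n|\,(D_n+|j-n|)}{N^2}\qquad\text{for all } j,n, \tag{8}$$

$$|x_j-x_n|\gtrsim \frac{|j-n|\,(D_j+D_n)}{N^2}\qquad\text{if } \tfrac jN,\tfrac nN \text{ lie in one piece}. \tag{9}$$

*Proof of Theorem IV.2:* Set $y_n=u_n/\delta$ and $\alpha_n=x_n/\delta+1/2$. Since $q_n/\delta\in\mathbb Z+1/2$, equations (3) and (5) give

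$$|y_n|\le1/2,\qquad y_n-y_{n-1}\equiv\alpha_n\pmod 1.$$

Let $H=N^{2/3}$, so that $N^2=H^3$.

*Step 1: Choosing the blocks.* Starting from $n=0$, we remove a block $\{n+1,\dots,n+\ell\}$ with *base* $n$ from $\{1,\dots,m\}$, and then repeat with base $n+\ell$.

If $D_n<H$, take $\ell=1$. If $D_n\ge H$, call the block *regular*, and apply Dirichlet's lemma with $T=H^2/D_n\ge1$ to obtain a reduced fraction $a/\ell$ with

$$1\le\ell\le\frac{H^2}{D_n},\qquad \left|\alpha_n-\frac a\ell\right|\le\frac{D_n}{\ell H^2}\le\frac1{\ell^2}. \tag{10}$$

A regular block satisfies $\ell\le H\le D_n$. Stop on reaching $m$, or when the next block would pass $m$.

Fewer than $H$ indices are left over, and at most $|Z|(2H+1)$ bases have $D_n<H$. So the indices outside the regular blocks contribute $\lesssim H$ to $|y_1+\dots+y_m|$.

*Step 2: Summing over the blocks.* For $j$ in a regular block with base $n$, (8) and (10) give

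$$\left|\alpha_j-\frac a\ell\right|\lesssim\frac1{\ell^2}+\frac{\ell D_n}{\delta H^3}.$$

We use Lemma IV.3, then $\ell^2\le H^4/D_n^2$, and then $1+D_j\le3D_n$, to obtain

$$\left|\sum_{j=n+1}^{n+\ell}y_j\right|\lesssim 1+\frac{\ell^3D_n}{\delta H^3}\le 1+\frac{H\ell}{\delta D_n}\le 1+\frac{3H}{\delta}\sum_{j=n+1}^{n+\ell}\frac1{1+D_j}.$$

Comparison with the harmonic series on each piece shows that $\sum_{j=1}^N(1+D_j)^{-1}\lesssim\log N$. If $R$ is the number of regular blocks, it follows that

$$|y_1+\dots+y_m|\lesssim H+R+\frac H\delta\log N. \tag{11}$$

*Step 3: Counting the blocks.* At most $N/\sqrt H=H$ blocks are longer than $\sqrt H$. Now fix a piece and a reduced fraction $a/\ell$ with $\ell\le\sqrt H$. Suppose that two regular blocks use this fraction, and that their bases $n,n'$ have $n/N$ and $n'/N$ in this piece. By (9) and (10),

$$\frac{|n-n'|(D_n+D_{n'})}{H^3}\lesssim|x_n-x_{n'}|=\delta|\alpha_n-\alpha_{n'}|\le\frac{\delta(D_n+D_{n'})}{\ell H^2}.$$

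The factor $D_n+D_{n'}$ cancels, which is the reason for our choice of $T$, and we get $|n-n'|\lesssim\delta H/\ell$. Distinct bases of such blocks are at least $\ell$ apart, so their number is

$$\lesssim 1+\frac{\delta H}{\ell^2}\le\frac{(1+\delta)H}{\ell^2}.$$

By (10), $|a|\le\ell|\alpha_n|+1$, so for each $\ell$ there are $\lesssim(1+1/\delta)\ell$ possible numerators. Summing over pieces and fractions gives

$$R\lesssim H+(1+\delta)\left(1+\frac1\delta\right)\sum_{\ell\le\sqrt H}\frac H\ell\lesssim\left(\delta+\frac1\delta\right)H\log N.$$

Insert this in (11) and multiply by $\delta$ to obtain (7). Finally, if $N\ge(\delta+1/\delta)^{12}$, then $1+\delta^2\le\delta N^{1/12}$, and (7) implies (2). ∎

### C. Even and odd frame sizes

The passage from state sums to approximation error follows [1].

**Corollary IV.4.** *Let $F_N=\{e_n^N\}_{n=1}^N$ be a family of zero sum, normalized tight frames for $\mathbb R^d$. Suppose that, for a constant $B$, the differences $f_n^N=e_n^N-e_{n+1}^N$ satisfy*

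$$\|f_n^N\|\le \frac BN\quad(n\le N-1),\qquad \|f_n^N-f_{n+1}^N\|\le\frac B{N^2}\quad(n\le N-2).$$

*Let $\|x\|\le(K-1/2)\delta$, suppose that $\langle x,e_n^N\rangle=h(n/N)$ for a fixed $h\in\mathcal M$, and take $u_0=0$. Put*

$$E_N=2BdC_h(1+\delta^2)\frac{\log N}{N^{4/3}}.$$

*If $N$ is even, then $\|x-\widetilde x_N\|\le E_N$. If $N$ is odd, then*

$$\left|\,\|x-\widetilde x_N\|-\frac{\delta d}{2N}\right|\le E_N\qquad\text{and}\qquad\|x-\widetilde x_N\|\le\frac{\delta d}{2N}\bigl(\sigma(F_N,p)+1\bigr).$$

*Proof:* We omit the superscript $N$. A second summation by parts in (6) gives

$$x-\widetilde x_N-\frac dN u_Ne_N=\frac dN\left(\sum_{n=1}^{N-2}v_n(f_n-f_{n+1})+v_{N-1}f_{N-1}\right).$$

The right side has norm at most $2BdN^{-2}\max_m|v_m|$, which is at most $E_N$ by (7).

Since the frame is zero sum, $\sum_{n=1}^N x_n=0$, and so $u_N=-\sum_{n=1}^N q_n\in\delta(\mathbb Z+N/2)$. By (5), $u_N=0$ for even $N$ and $|u_N|=\delta/2$ for odd $N$. This proves the two estimates involving $E_N$. The remaining one is Theorem III.1 with $u_0=0$. ∎

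For $N\ge(\delta+1/\delta)^{12}$ we have $E_N\le2BdC_h\,\delta N^{-5/4}\log N$, and this is at most $\delta d/(4N)$ for large $N$. We thus recover all of [1, Corollary V.3], including the lower bound for odd $N$, with constants independent of $\delta$ and $N$.

**Example IV.5 (Roots of unity).** For $N\ge3$, the vectors $e_n^N=(\cos(2\pi n/N),\sin(2\pi n/N))$ satisfy the frame hypotheses of Corollary IV.4 with $B=4\pi^2$. If $x=(b,c)$ and $0<\|x\|\le(K-1/2)\delta$, then $h(t)=b\cos2\pi t+c\sin2\pi t$ belongs to $\mathcal M$. For fixed $x$ and $\delta$, and $u_0=0$, we get

$$\|x-\widetilde x_N\|=\begin{cases}O(N^{-4/3}\log N),&N\text{ even},\\[2pt] \delta/N+O(N^{-4/3}\log N),&N\text{ odd}.\end{cases}$$

**Example IV.6 (The exponent $2/3$ cannot be lowered).** In Example IV.5 take $x=(\delta/2,0)$, so that $\alpha_j\equiv-\sin^2(\pi j/N)\pmod1$. Let $m=\lfloor N^{2/3}/3\rfloor$. Since

$$\sum_{j\le m}\sin^2(\pi j/N)\le\frac{\pi^2m^3}{N^2}<\frac12,$$

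we have $y_n=-\sum_{j\le n}\sin^2(\pi j/N)$ for $n\le m$. The inequality $\sin(\pi j/N)\ge2j/N$, valid for $j\le N/2$, then gives $|v_m|\ge\delta m^4/(3N^2)$, which has order $\delta N^{2/3}$. So for fixed $\delta$, the bound (7) is sharp up to the logarithm. This concerns the state sums only, and we do not claim that the exponent $4/3$ for the approximation error is optimal.

## V. Conclusion

The refined estimates of [1] follow from the cancellation among equally spaced points and a count of rational approximations. The proof uses none of the five results listed in Section I-B. It applies to every $C^2$ coefficient function with nondegenerate critical points. Under the hypotheses of Corollary IV.4 and for fixed $\delta$, it lowers the error bound for even $N$ to $O(N^{-4/3}\log N)$.

## Appendix I: Dirichlet's lemma

*For real $\alpha$ and $T\ge1$, there are coprime integers $a,\ell$ with $1\le\ell\le T$ and $|\ell\alpha-a|\le1/T$.*

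*Proof:* Among the $\lfloor T\rfloor+1$ points $0,\alpha,\dots,\lfloor T\rfloor\alpha$ of $\mathbb R/\mathbb Z$, two are within $1/(\lfloor T\rfloor+1)<1/T$ of each other. Subtracting them gives $1\le\ell\le T$ and $a\in\mathbb Z$ with $|\ell\alpha-a|\le1/T$. Dividing $a$ and $\ell$ by their greatest common divisor preserves both conditions. ∎
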